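\documentclass[12pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\qt}{\tilde q}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\numberwithin{equation}{section}

\title{\bf Cylinders from disks in single-trace matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jafferis, Kolchmeyer, Mukhametzhanov and Sonner argued that in any single-trace two-matrix model, the cylinder correlators with at most one matter insertion per boundary can be computed from the disk correlators without knowing the potential. Their method is a classification of 't~Hooft diagrams. We give a short algebraic proof, which yields one closed formula for the cylinder in terms of Gram matrices of disk correlators. It holds to every order of 't~Hooft perturbation theory around the Gaussian model, for any number of matrices and any polynomial insertions on both boundaries. As an application we confirm, as a power series identity, their conjecture for the empty double-trumpet of the $q$-deformed model.
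\end{abstract}

\section{Introduction}

A two-matrix model can describe both the spectrum of a chaotic Hamiltonian $H$ and the matrix elements of a simple operator $\calo$. Jafferis, Kolchmeyer, Mukhametzhanov and Sonner \cite{JKMS,JKMS2} used this form of the eigenstate thermalization hypothesis to study JT gravity coupled to matter. Their ensembles have the form
\begin{equation}
\int dH\,d\calo\;e^{-N\Tr V(H,\calo)},
\end{equation}
where $V$ is a possibly infinite combination of words. The disk correlators of these models are known from gravity, while the potential is only known implicitly. One therefore wants to compute wormhole amplitudes from the disk alone.

The general result of \cite{JKMS} is that this can be done, for any single-trace $V$, for
\begin{equation}\label{targets}
\la\Tr e^{-\beta_LH}\,\Tr e^{-\beta_RH}\ra_{\rm cyl}
\qquad\text{and}\qquad
\la\Tr\calo e^{-\beta_LH}\,\Tr\calo e^{-\beta_RH}\ra_{\rm cyl}.
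\end{equation}
The argument sorts 't~Hooft diagrams by the least number of $\calo$ propagators crossed by a path between the boundaries. Each class requires its own irreducible kernels and subtractions, and the classes with up to three crossings are worked out (section 9 and appendix F of \cite{JKMS}).

Here we prove this result without classifying any diagrams. Our results are as follows.
\begin{itemize}
\item Let $\tau(P)$ be the normalized disk correlator of a polynomial $P$ in the matrices. Let $\Pi_n$ project onto polynomials of degree at most $n$, orthogonally for the pairing $\tau(xy)$. Let $L_P$ multiply by $P$ on the left and $R_Q$ by $Q$ on the right. Then
\begin{equation}\label{intro}
\la\Tr P\,\Tr Q\ra_{\rm cyl}=\lim_{n\to\infty}\tr\big[\Pi_nL_P(1-\Pi_n)R_Q\big].
\end{equation}
The right side is built from $\tau$ alone. The identity is one of formal power series in the couplings, and each coefficient is exact once $n$ is large enough. It covers both correlators in \eqref{targets}, as series in $\beta_L$ and $\beta_R$.
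\item In the $q$-deformed model of \cite{JKMS}, we evaluate \eqref{intro} for the empty double-trumpet to all orders in the deformation parameters. The answer is the one conjectured there.
\end{itemize}
As in \cite{JKMS}, correlators mean sums of 't~Hooft diagrams, and any double-scaling limit is to be taken afterwards. We make no nonperturbative claim. We also do not address the separate conjecture of \cite{JKMS} that the Selberg model reproduces the scalar determinant in the JT limit.

The proof chooses a spanning set of polynomials $P$ on which both sides of \eqref{intro} can be evaluated in a few lines. Computing a covariance on the range of a loop operator, and then showing that this range is large enough, is the strategy of Johansson \cite{Joh} and of Guionnet and Maurel-Segala \cite{GMS}. The multi-matrix formula of \cite{GMS} inverts an operator that contains $V$. The new step here is to cut each word at its \emph{middle} letter and to orthogonalize the two halves. This is what removes $V$ from the answer.

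Section \ref{sec:setup} recalls the loop equations, and section \ref{sec:gauss} uses the Gaussian model to construct $\Pi_n$. Section \ref{sec:main} proves \eqref{intro}. Section \ref{sec:q} contains the application, and section \ref{sec:disc} discusses related work.

\section{Single-trace matrix models}\label{sec:setup}

\subsection{Correlation functions on the disk and the cylinder}

We allow $d$ Hermitian $N\times N$ matrices $X_1,\dots,X_d$, with weight $e^{-N\Tr V}$ and
\begin{equation}\label{V}
V=\frac12\sum_jX_j^2+\sum_w g_w\,w .
\end{equation}
The second sum runs over all words $w$. A general positive definite Gaussian term takes this form after a linear change of variables, which preserves degrees. The energy-dependent propagators and the one-cut cylinder used in \cite{JKMS} are partial resummations of the diagrams of such an expansion.

Each diagram involves finitely many couplings. It is therefore enough to keep finitely many couplings and to work to a fixed, arbitrary order. Accordingly, our scalars will be polynomials in finitely many parameters, modulo terms of total degree at least $M$. Let $\m$ be the ideal generated by the parameters, so that $\m^M=0$. Let $\calp$ be the algebra of noncommutative polynomials in the $X_j$ over these scalars. Our only assumption is
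\begin{equation}\label{assume}
V\in\calp,\qquad V\equiv\frac12\sum_jX_j^2\pmod\m .
\end{equation}
The parameters may be the $g_w$ themselves, or other variables in which the $g_w$ are expanded.

The disk and cylinder correlators are the leading terms of the genus expansion,
\begin{equation}
\tau(P)=\lim_{N\to\infty}\frac1N\la\Tr P\ra,\qquad
C(P,Q)=\lim_{N\to\infty}\big(\la\Tr P\,\Tr Q\ra-\la\Tr P\ra\la\Tr Q\ra\big).
\end{equation}
Both are linear and cyclically invariant in each argument. Moreover $C$ is symmetric and $C(1,Q)=0$.

\subsection{Loop equations}

Fix an index $j$. For a word $f$, a sum involving $f'$ and $f''$ will run over all ways of writing $f=f'X_jf''$. We extend such sums linearly to polynomials. Define
\begin{equation}
D_jf=\sum f''f',\qquad \xi_j=D_jV .
\end{equation}
Integration by parts in $X_j$ gives $N\la\Tr\xi_jf\ra=\sum\la\Tr f'\,\Tr f''\ra$. At order $N^2$ this is the disk loop equation
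\begin{equation}\label{SD1}
\tau(\xi_jf)=\sum\tau(f')\,\tau(f'').
\end{equation}
Under $V\to V-sQ$, the first variation of $\tau(P)$ is $C(P,Q)$, and that of $\xi_j$ is $-D_jQ$. Differentiating \eqref{SD1} at $s=0$ therefore gives the cylinder loop equation
\begin{equation}\label{SD2}
C\Big(\xi_jf-\sum\tau(f')f''-\sum f'\tau(f''),\;Q\Big)=\tau(f\,D_jQ).
\end{equation}

\section{Warming up with the Gaussian model}\label{sec:gauss}

At zero coupling, $\tau$ counts noncrossing pairings of equal letters. Take a space with an orthonormal basis $|w\ra$ labeled by words, and put $\ell_j|w\ra=|X_jw\ra$. The pairings are counted by
\begin{equation}
\tau(P)=\la\emptyset|P(\ell+\ell^\dagger)|\emptyset\ra ,
\end{equation}
since $\ell_j$ opens a chord and $\ell_j^\dagger$ closes the most recent open one. The vector $w(\ell+\ell^\dagger)|\emptyset\ra$ equals $|w\ra$ plus shorter words. Write $|u|$ for the length of a word $u$ and $\bar u$ for its reversal. It follows that the Gram matrix
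\begin{equation}
G_{uv}=\tau(\bar uv),\qquad |u|,|v|\le n,
\end{equation}
has determinant one at zero coupling.

In the interacting model we then have $\det G\in1+\m$, so $G$ is invertible. Let $\calp_n$ be the space of polynomials of degree at most $n$, and define
\begin{equation}
\Pi_nx=\sum_{|u|,|v|\le n}u\,(G^{-1})_{uv}\,\tau(\bar vx),\qquad \Pi_{-1}=0 .
\end{equation}
This is a projector onto $\calp_n$, and
\begin{equation}\label{kernel}
\Pi_nx=0\quad\Longleftrightarrow\quad\tau(yx)=0\ \text{ for all }y\in\calp_n .
\end{equation}

The Gaussian model also suggests how to prove \eqref{intro}. In it, left multiplication by $X_j$ is $\ell_j+\ell_j^\dagger$. Only the lowering term survives between $\Pi_n$ and $1-\Pi_n$. Its commutator with right multiplication by $X_k$ is $\delta_{jk}|\emptyset\ra\la\emptyset|$, whose trace is $\delta_{jk}=C(X_j,X_k)$. We will find a similar splitting in the interacting model.

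\section{The double-trumpet}\label{sec:main}

Put $L_Px=Px$ and $R_Qx=xQ$. We write $\tr$ for the trace of a finite rank operator on $\calp$. Thus the operator $x\mapsto\phi(x)y$ has trace $\phi(y)$, and $\tr FS=\tr SF$ whenever $F$ has finite rank. Define
\begin{equation}\label{Cn}
C_n(P,Q)=\tr\big[\Pi_nL_P(1-\Pi_n)R_Q\big].
\end{equation}
In terms of the finite matrices $(G_{P,Q})_{uv}=\tau(\bar uPvQ)$, with $|u|,|v|\le n$, this reads
\begin{equation}\label{explicit}
C_n(P,Q)=\tr\big(G^{-1}G_{P,Q}-G^{-1}G_{P,1}\,G^{-1}G_{1,Q}\big).
\end{equation}
It is a rational function of finitely many disk correlators, and the same function for every potential.

\begin{theorem}
Let $V$ satisfy \eqref{assume}, and let $P,Q\in\calp$. Then $C(P,Q)=C_n(P,Q)$ for all sufficiently large $n$. The threshold for $n$ may depend on $V$, $P$, $Q$ and the order $M$.
\end{theorem}

The next three subsections give the proof.

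\subsection{A spanning set}

Cut a nonempty word at its middle letter,
\begin{equation}
w=uX_jv,\qquad |u|=a,\quad |v|=b,\quad a\le b\le a+1 .
\end{equation}
Orthogonalize the two halves by setting $p=(1-\Pi_{a-1})u$ and $r=(1-\Pi_{b-1})v$. These equal $u$ and $v$ up to shorter words, and they obey
\begin{equation}\label{orth}
\tau(xp)=0\ \text{ if }\deg x<a,\qquad \tau(rx)=0\ \text{ if }\deg x<b .
\end{equation}
With primes referring to the letter $X_j$, define\footnote{This is Voiculescu's expression for the adjoint of the free difference quotient, applied to $p\otimes r$ \cite{Voi}.}
\begin{equation}\label{E}
E_w=p\,\xi_j\,r-\sum p'\,\tau(p'')\,r-\sum p\,\tau(r')\,r'' .
\end{equation}
Modulo $\m$ we have $\xi_j=X_j$, so $E_w$ is $w$ plus shorter words. Hence every polynomial is a finite combination of $1$ and the $E_w$, plus a remainder in $\m\calp$. Repeating this $M$ times removes the remainder.

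Both $C$ and $C_n$ are linear in $P$ and vanish at $P=1$. So it suffices to prove the theorem for $P=E_w$. We will show that both sides equal $\tau(rp\,D_jQ)$.

\subsection{Computing $C$}

Take $f=rp$ in \eqref{SD2}. The first argument of $C$ becomes
\begin{equation}
\Big[\xi_jrp-\sum rp'\,\tau(p'')-\sum\tau(r')\,r''p\Big]-\sum\tau(rp')\,p''-\sum r'\,\tau(r''p).
\end{equation}
The bracket is $E_w$ up to cyclic rotations. The next sum vanishes by \eqref{orth}, because $\deg p'<a\le b$. In the last sum, a nonzero term needs $\deg r''\ge a$, whereas $\deg r'+\deg r''\le b-1\le a$. That sum is therefore a constant, which does not contribute to $C$. We conclude that
\begin{equation}\label{left}
C(E_w,Q)=\tau(rp\,D_jQ).
\end{equation}

\subsection{Computing $C_n$}

Define two operators on $\calp$ by
\begin{equation}
\Phi x=\sum\tau(rx')\,p\,x'',\qquad \Psi y=\sum y'\,r\,\tau(y''p).
\end{equation}
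Neither raises the degree. Indeed, by \eqref{orth}, $\Phi$ removes at least $b+1$ letters and adds at most $a$, while $\Psi$ removes at least $a+1$ letters and adds at most $b$.

Now take $f=rxyp$ in \eqref{SD1}. The left side is $\tau(y\,p\xi_jr\,x)$. On the right side, the cuts that fall in $p$ or $r$ give the two subtractions in \eqref{E}. The cuts that fall in $x$ give $\Phi$, and those that fall in $y$ give $\Psi$. Hence
\begin{equation}\label{split}
\tau(y\,E_w\,x)=\tau\big(y\,(\Phi x)\big)+\tau\big((\Psi y)\,x\big).
\end{equation}
If $y\in\calp_n$ and $\Pi_nx=0$, the last term vanishes, since $\Psi y\in\calp_n$. By \eqref{kernel}, and because $\Phi$ preserves $\calp_n$,
\begin{equation}
\Pi_nL_{E_w}(1-\Pi_n)=\Pi_n\Phi(1-\Pi_n)=[\Pi_n,\Phi].
\end{equation}
Cyclicity of the trace now gives
\begin{equation}
C_n(E_w,Q)=\tr\big([\Pi_n,\Phi]R_Q\big)=\tr\big(\Pi_n[\Phi,R_Q]\big).
\end{equation}
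In the commutator $[\Phi,R_Q]$, only the cuts that fall in $Q$ survive:
\begin{equation}
[\Phi,R_Q]\,x=\Phi(xQ)-(\Phi x)Q=\sum\tau(r\,x\,Q')\;p\,Q'' .
\end{equation}
This operator has finite rank. For $n\ge a+\deg Q$ its range lies in $\calp_n$, so
\begin{equation}
C_n(E_w,Q)=\sum\tau(r\,p\,Q''Q')=\tau(rp\,D_jQ).
\end{equation}
This agrees with \eqref{left}, and the theorem is proved.\qed

\subsection{Comments on the pair of pants}

The theorem holds for every potential, so we may apply it to $V-sS$, with $s$ as one more parameter. Differentiating at $s=0$ gives, to any fixed order and for large $n$,
\begin{equation}
\lim_{N\to\infty}N\la\Tr P\,\Tr Q\,\Tr S\ra_c=\sum_w\frac{\partial C_n(P,Q)}{\partial\tau(w)}\,C(w,S).
\end{equation}
The sum is finite and runs over nonempty words up to rotation. Each $C(w,S)$ is again given by \eqref{explicit}. Further derivatives express every genus zero correlator in terms of the disk in the same way.

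\section{The $q$-deformed model}\label{sec:q}

The $q$-deformed model of \cite{JKMS} has two matrices, $A$ and $B$, which play the roles of $H$ and $\calo$. It is specified by its disk correlators, which are the chord diagram sums of double-scaled SYK \cite{BINT}. Chords join equal letters, and each crossing is weighted by
\begin{equation}
q_{AA}=q_A,\qquad q_{BB}=q_B,\qquad q_{AB}=q_{BA}=\qt .
\end{equation}
We take $q_A,q_B,\qt$ as the parameters that generate $\m$. Let $T_m$ be the Chebyshev polynomials of the first kind, and put $\gamma=1/(1-q_A)$.

\begin{proposition}
In any single-trace model that satisfies \eqref{assume} at every order and has these disk correlators,
\begin{equation}\label{qanswer}
C\left(2T_l\Big(\frac{A}{2\sqrt\gamma}\Big),\,2T_m\Big(\frac{A}{2\sqrt\gamma}\Big)\right)
=m\,\delta_{lm}\,\frac{1-q_A^m}{1-q_A^m-\qt^m},\qquad l,m\ge1,
\end{equation}
as power series in $q_A,q_B,\qt$.
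\end{proposition}

In \cite{JKMS} this expression is derived at $q_B=0$. Its independence of $q_B$ is checked there for two further classes of diagrams and conjectured in general.

\subsection{The chord basis}

We use the standard transfer matrices for chord diagrams \cite{BS,BINT}. Let $\omega_i(x)$ be the product of $q_{ik}$ over the letters $k$ of a word $x$. On states labeled by words of open chords, define
\begin{equation}
\mathsf L_i|w\ra=|iw\ra+\sum_{w=xiy}\omega_i(x)|xy\ra,\qquad
\mathsf R_i|w\ra=|wi\ra+\sum_{w=xiy}\omega_i(y)|xy\ra .
\end{equation}
Then $\tau(P)$ is the coefficient of $|\emptyset\ra$ in $P(\mathsf L)|\emptyset\ra$, since a closing chord crosses exactly the open chords that were opened after it.

The operators $\mathsf L_i$ and $\mathsf R_j$ commute. If one deletes the letter that the other has just created, either order gives $\delta_{ij}\omega_i(w)|w\ra$. All other pairs of moves have the same weight in either order, because $q_{ij}=q_{ji}$.

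The map $P\mapsto P(\mathsf L)|\emptyset\ra$ sends a word $w$ to $|w\ra$ plus shorter words, so it identifies $\calp$ with the space of states. It turns left and right multiplication by a letter into $\mathsf L_i$ and $\mathsf R_i$, since $\mathsf L_i|\emptyset\ra=\mathsf R_i|\emptyset\ra$. A polynomial of degree at most $n$ cannot close more than $n$ chords. Thus, by \eqref{kernel}, $\Pi_n$ simply discards the states with $|w|>n$.

As a first example, take $P=Q=A$. Only words of length $n$ contribute to \eqref{Cn}. Deleting the letter in position $k+1$ of $wA$ returns $w$ exactly when $w=xA^{n-k}$ with $|x|=k$. Summing $\omega_A(x)$, and doing the same for $B$, gives
\begin{equation}\label{example}
C_n(A,A)=\sum_{k=0}^n(q_A+\qt)^k,\qquad C_n(B,B)=\sum_{k=0}^n(q_B+\qt)^k .
\end{equation}

\subsection{Empty double-trumpet}

We now prove the proposition. Let $t_m$ be the monic polynomial defined by
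\begin{equation}
t_m(z+\gamma/z)=z^m+(\gamma/z)^m ,
\end{equation}
so that $t_m(A)=2\gamma^{m/2}T_m(A/2\sqrt\gamma)$. By the symmetry of $C$ we may assume $l\le m$. We must sum the diagonal entries of
\begin{equation}
t_l(\mathsf L_A)\,(1-\Pi_n)\,t_m(\mathsf R_A)
\end{equation}
over words $w$ with $n-m<|w|\le n$, for large $n$. Write $w=xA^c$, where $x$ is empty or ends in $B$. Since $\m^M=0$, the operator $\mathsf L_A$ can only delete one of the first $M$ letters.

Words with $|x|>M+2m$ do not contribute. To see this, follow the position of the last $B$, counted from the left. There are at most $2m$ moves, so this position stays above $M$. The moves of $\mathsf R_A$ never increase it. Each move of $\mathsf L_A$ changes it by the change in length, and together these moves must reduce the length from above $n$ to $|w|$. So the last $B$ cannot return to its starting position.

For the remaining words, $c$ is large. On them $\mathsf R_A$ acts as $z+\gamma/z$, where $z$ raises $c$ by one. Therefore
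\begin{equation}
(1-\Pi_n)\,t_m(\mathsf R_A)\,|xA^c\ra=|xA^{c+m}\ra .
\end{equation}
If $l<m$, the operator $t_l(\mathsf L_A)$ cannot remove these $m$ letters, and the trace vanishes. If $l=m$, all $m$ moves must be deletions. They must occur in the final block of $A$'s, since otherwise the last $B$ would move. Each has total weight $\gamma\,\omega_A(x)$.

For each $x$ there are $m$ allowed values of $c$. The restriction $|x|\le M+2m$ can now be dropped, because $\omega_A(x)=0$ for $|x|\ge M$. Decomposing $x$ into $k\ge0$ blocks of the form $A\cdots AB$, we find
\begin{equation}
C(t_m(A),t_m(A))=m\gamma^m\sum_x\omega_A(x)^m=m\gamma^m\sum_{k\ge0}\left(\frac{\qt^m}{1-q_A^m}\right)^k .
\end{equation}
Dividing by $\gamma^m$ gives \eqref{qanswer}.\qed

\medskip
With the substitutions $q_A^m=e^{-b}$ and $\qt=q_A^\Delta$, the fraction in \eqref{qanswer} becomes $(1-e^{-b})/(1-e^{-b}-e^{-\Delta b})$. This is the Hagedorn partition function of \cite{JKMS}. The parameter $q_B$ drops out because no $B$ chord is opened or closed in the trace.

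\section{Discussion}\label{sec:disc}

\subsection{Relation to other work}

The bare fact that the disk determines the cylinder can be seen indirectly, by reconstructing $V$ from \eqref{SD1} and then solving \eqref{SD2} as in \cite{GMS}. The point of \cite{JKMS}, and of \eqref{explicit}, is to avoid that reconstruction. The single-trace assumption is essential. In more general ensembles the two-boundary correlators contain independent data \cite{ADT}.

Formula \eqref{Cn} has several antecedents. For one matrix, the covariance of an orthogonal polynomial ensemble is a trace of the same shape; see \cite{BD}. There the cutoff is the matrix size and the polynomials belong to the finite $N$ weight. Here the cutoff is auxiliary and the polynomials belong to the planar law. Noncommutative projectors such as $\Pi_n$ are studied in \cite{BMV}, and $G$ is the matrix used in the positivity bootstrap \cite{Lin}. The operator $\Phi$ is a variant of Voiculescu's dual systems \cite{Voi}, which have finite rank commutators with the generators.

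The first term of \eqref{explicit} is a cutoff trace over a two-sided Hilbert space. Traces of this kind have been related to the double-trumpet in JT gravity \cite{Kol} and in double-scaled SYK with Gaussian matter \cite{Oku,Bec}. The cylinder of the $q$-deformed model at $q_A=q_B=0$ was also obtained from the eigenvalue integral in \cite{OS}.

\subsection{Future directions}

It would be interesting to know when $C_n$ converges at finite coupling. It cannot always do so. For nonnegative parameters, the sequence $C_n(A,A)$ in \eqref{example} converges exactly when $q_A+\qt<1$, which is the stability condition found in \cite{JKMS}. Another problem is to evaluate \eqref{explicit} in the Selberg model as the regulator is removed.

\end{document}
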